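# A short proof of the optimality of layer insurance under worst-case Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Keywords:** Layer insurance; Robust optimisation; Uncertainty modelling; Value-at-Risk; Worst-case regret

## Abstract

Asimit, Bignozzi, Cheung, Hu and Kim (2017) minimised the worst-case *Value-at-Risk* (VaR) over comonotone insurance contracts, given finitely many probability models, a monotone premium principle and a premium budget. They reduced the problem to choosing the width of a single layer. We prove this theorem in its full generality by applying the risk measure once to the inequality that defines a comonotone contract. The proof starts from the definition of VaR and needs neither the transformation rule for quantiles nor a piecewise comparison of contracts. The same step reduces the worst-case regret VaR problem over comonotone contracts to one dimension, for any non-negative loss and any monotone premium principle. The two other theorems of that paper are re-proved by short classical arguments, for which no novelty is claimed.

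## 1. Introduction

The study of optimal insurance goes back to Borch (1960) and Arrow (1963). When the buyer measures risk by VaR and both parties must pay more as the loss grows, the usual answer is a *layer*, that is, a stop-loss contract with an upper limit. Cheung (2010) used geometric comparisons of contracts to simplify VaR problems. Chi and Tan (2011, 2013) obtained layers by constructing, for each admissible contract, a layer that performs at least as well, and Cong and Tan (2016) treated monotone premium principles. The idea of passing to a pointwise smaller layer belongs to this literature, and we use it too.

Asimit et al. (2017) allowed for several candidate loss models. Their Theorem 3.1 gives the closed-form solution of the worst-case VaR problem, and we regard it as their main theorem. Its proof has three ingredients:

1. the rule $\mathrm{VaR}_\alpha(f(X))=f(\mathrm{VaR}_\alpha(X))$ for continuous non-decreasing $f$ (see Dhaene, Denuit, Goovaerts, Kaas, & Vyncke, 2002), applied to the retained loss;
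2. an interchange of the retention function with the maximum over the models;
3. the minimality of a layer among contracts with a prescribed payment at the largest quantile.

These are combined through two lemmas and a nested minimisation.

Later work includes the conic programming methods of Asimit, Hu and Xie (2019) and the finite-grid linear programmes of Bernard, Blier-Wong and Lauzier (2026). Jiang, Zhang and Zhang (2026) obtain closed-form contracts for a mixture of worst-case and best-case VaR under expected value premiums. They use the first two ingredients and then the marginal indemnity method of Assa (2015) and Zhuang, Weng, Tan and Assa (2016). That method rests on an integral representation of the premium, which a general monotone principle need not have.

The aim of this paper is to replace all three ingredients with one substitution. A comonotone indemnity $R$ satisfies, by definition,
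$$x\wedge z-R(z)\le x-R(x)\qquad\text{for all }x,z\ge0 .$$
Replace $x$ by the loss and take the worst-case VaR of both sides. The result, read as a function of $z$, says that $R$ lies above the required layer. The same substitution also handles the worst-case regret VaR problem, which Asimit et al. (2017) treat by *Linear Programming* (LP) for discrete losses and distortion premiums.

Section 2 states the problems, and Section 3 contains the new proof and the regret formula. Sections 4 and 5 cover the other two theorems of Asimit et al. (2017). The proofs there are shorter than the original ones, but they do not improve on the classical arguments. Section 6 gives an example and Section 7 concludes.

## 2. Background and problem definition

### 2.1. Optimal insurance

Write $x\wedge z=\min(x,z)$ and $x_+=\max(x,0)$. A buyer with loss $X$ pays a premium $P$ and receives an indemnity $R(X)$. The set $\mathcal C^{co}$ of *comonotone contracts* consists of the non-decreasing, 1-Lipschitz functions $R$ on $[0,\infty)$ with $0\le R(x)\le x$. Being non-decreasing and 1-Lipschitz means that $R(x)-R(z)\le(x-z)_+$, or equivalently,
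$$x\wedge z-R(z)\le x-R(x)\qquad\text{for all }x,z\ge0. \tag{2.1}$$

We work in the setting of Asimit et al. (2017).

**Assumption 2.1.** The loss $X\ge0$ is a random variable on a space carrying probability measures $\mathcal P_k$, $k\in\mathcal M=\{1,\dots,m\}$. Each premium functional $\mathbb H_k$, with values in $\mathbb R\cup\{\infty\}$, is monotone: $0\le Y\le Z$ implies $\mathbb H_k(Y)\le\mathbb H_k(Z)$. The confidence level, loading, fixed cost and budget satisfy $\alpha\in(0,1)$, $\theta\ge0$ and $0\le\omega_0\le\bar P<\infty$.

The lowest premium acceptable under every model is
$$\pi(R)=\omega_0+(1+\theta)\max_{k\in\mathcal M}\mathbb H_k(R(X)),$$
which is monotone in $R$. A pair $(R,P)$ is *feasible* if $R\in\mathcal C^{co}$ and $\pi(R)\le P\le\bar P$. Put
$$\rho_k(Y)=\mathrm{VaR}_\alpha(Y;\mathcal P_k)=\inf\{y:\mathcal P_k(Y\le y)\ge\alpha\},\qquad \bar\rho(Y)=\max_{k\in\mathcal M}\rho_k(Y).$$
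The *worst-case scenario* problem is
$$\min_{(R,P)\text{ feasible}}\ \bar\rho\big(X-R(X)+P\big). \tag{2.2}$$
Given real benchmarks $\rho_1^*,\dots,\rho_m^*$, such as the optimal values under the individual models, the *worst-case regret* problem is
$$\min_{(R,P)\text{ feasible}}\ \max_{k\in\mathcal M}\big\{\rho_k\big(X-R(X)+P\big)-\rho_k^*\big\}. \tag{2.3}$$
By convention, $\inf\emptyset=\infty$.

### 2.2. Properties of the worst-case risk measure

Distribution functions are right-continuous, so
$$\bar\rho(Y)\le y\iff\mathcal P_k(Y\le y)\ge\alpha\ \text{ for all }k\in\mathcal M. \tag{2.4}$$
Hence $\bar\rho$ is monotone, $\bar\rho(0)=0$, and $\bar\rho(Y+c)=\bar\rho(Y)+c$ for constants $c$. Moreover,
$$\bar\rho(Y\wedge z)=\bar\rho(Y)\wedge z\qquad\text{for all }z\in\mathbb R. \tag{2.5}$$
Indeed, the event $\{Y\wedge z\le y\}$ is certain if $z\le y$ and equals $\{Y\le y\}$ otherwise. By (2.4), the two sides of (2.5) therefore have the same upper bounds $y$.

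Taking $m=1$ gives the same facts for each $\rho_k$. No other property of VaR is used in the proofs.

## 3. VaR robust optimisation

Let $a_k=\rho_k(X)$ and $a^*=\bar\rho(X)=\max_k a_k$.

### 3.1. Worst-case scenario VaR optimisation problem

For $0\le\xi\le a^*$, the layer of width $\xi$ that ends at $a^*$ is the comonotone contract
$$R_\xi(x)=(x\wedge a^*-a^*+\xi)_+=(x-a^*+\xi)_+-(x-a^*)_+ .$$
Define
$$\Xi=\{\xi\in[0,a^*]:\pi(R_\xi)\le\bar P\},\qquad G(\xi)=a^*-\xi+\pi(R_\xi).$$
Since $R_\xi$ increases with $\xi$, we have $\Xi=[0,\Delta]$ whenever $\Delta=\max\Xi$ exists. This is the range used by Asimit et al. (2017), so the next result contains their Theorem 3.1.

**Theorem 3.1.** *Under Assumption 2.1, the infimum in Problem (2.2) equals $\inf_{\xi\in\Xi}G(\xi)$, and one is attained if and only if the other is. If $\xi^*$ minimises $G$ over $\Xi$, then*
$$R^*=R_{\xi^*},\qquad P^*=\pi(R_{\xi^*})$$
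*solve Problem (2.2), and the optimal value is $a^*-\xi^*+P^*$.*

**Proof.** Let $(R,P)$ be feasible and define $\xi$ by $\bar\rho(X-R(X))=a^*-\xi$. Then $\xi\in[0,a^*]$, because $0\le X-R(X)\le X$. Put $x=X$ in (2.1) and apply $\bar\rho$. By (2.5),
$$a^*\wedge z-R(z)\le a^*-\xi\qquad\text{for all }z\ge0. \tag{3.1}$$
As $R\ge0$, this says that $R\ge R_\xi$. Thus $\pi(R_\xi)\le\pi(R)\le P\le\bar P$, so $\xi\in\Xi$ and the objective value $a^*-\xi+P$ is at least $G(\xi)$.

Conversely, let $\xi\in\Xi$. Then $X-R_\xi(X)\le a^*-\xi$ on the event $\{X\le a^*\}$, which has probability at least $\alpha$ under every model. By (2.4), the feasible pair $(R_\xi,\pi(R_\xi))$ has objective value at most $G(\xi)$. The two bounds give all the claims. $\square$

**Remark 3.1.** The original proof indexes a contract by its payment $R(a^*)$. It must then show separately that this payment determines the risk and that it bounds the contract from below. Here the index is the risk reduction itself, so the first task disappears, and (3.1) settles the second for every $z$ at once. The quantile transformation rule is replaced by its immediate special case (2.5). Finiteness of $\mathcal M$ plays no role: the proof applies to any non-empty family of models, with suprema in place of maxima, provided that $a^*<\infty$.

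**Remark 3.2.** The original statement presupposes that $\Delta$ and $\xi^*$ exist. They do exist for *distortion premiums*
$$\mathbb H_k(Y)=\int_0^\infty g(\mathcal P_k(Y>y))\,dy,$$
where $g$ is non-decreasing with $g(0)=0$ and $g(1)=1$. In that case $\mathbb H_k(Y+c)=\mathbb H_k(Y)+c$ for $c\ge0$. Since $|R_\xi-R_\eta|\le|\xi-\eta|$, the map $\xi\mapsto\pi(R_\xi)$ is continuous. Also $\pi(R_0)=\omega_0\le\bar P$, so $G$ is continuous on the non-empty compact set $\Xi$.

Monotonicity alone does not ensure existence. Take a one-point space with $X=1$, $\omega_0=\theta=0$ and $\bar P=1$. Let $\mathbb H_k(y)=y/2$ for $y<1$ and $\mathbb H_k(y)=y$ otherwise. Then $\inf_\Xi G=1/2$ is not attained.

### 3.2. Worst-case regret VaR optimisation problem

We now make the same substitution one model at a time. For $t\ge t_0=-\min_k\rho_k^*$, let
$$S_t(x)=\max_{k\in\mathcal M}\,(x\wedge a_k-\rho_k^*-t)_+ .$$
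Each term is non-decreasing, 1-Lipschitz and zero at the origin, so $S_t\in\mathcal C^{co}$. Let $T=\{t\ge t_0:\pi(S_t)\le\bar P\}$.

**Proposition 3.1.** *Under Assumption 2.1, the infimum in Problem (2.3) equals $\inf_{t\in T}\{t+\pi(S_t)\}$, and one is attained if and only if the other is. If $t^*$ attains the latter, then $(S_{t^*},\pi(S_{t^*}))$ solves Problem (2.3).*

**Proof.** Let $(R,P)$ be feasible and put $t=\max_k\{\rho_k(X-R(X))-\rho_k^*\}$. Then $t\ge t_0$, because $X-R(X)\ge0$. Putting $x=X$ in (2.1) and applying $\rho_k$ gives
$$a_k\wedge z-R(z)\le\rho_k^*+t\qquad\text{for all }z\ge0,\ k\in\mathcal M .$$
Hence $R\ge S_t$, so $t\in T$ and the objective value $t+P$ is at least $t+\pi(S_t)$.

Conversely, let $t\in T$. On $\{X\le a_k\}$ we have $X-S_t(X)\le\rho_k^*+t$, and so $\rho_k(X-S_t(X))\le\rho_k^*+t$ for every $k$. The feasible pair $(S_t,\pi(S_t))$ therefore has objective value at most $t+\pi(S_t)$. $\square$

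We are not aware of an earlier statement of this formula. Related objectives that add two weighted VaRs are studied by Cai, Lemieux and Liu (2016) and Jiang et al. (2026).

## 4. CVaR robust optimisation

In this section $X$ takes finitely many values $\mathbf x=(x_1,\dots,x_n)^T$, with probability vector $\mathbf p_k$ under $\mathcal P_k$, and $\mathbb H_k$ is the expectation under $\mathcal P_k$. Comonotonicity is not required, so an indemnity vector $\mathbf y$ and a premium $P$ need only satisfy
$$\mathbf 0\le\mathbf y\le\mathbf x,\qquad \omega_0+(1+\theta)\mathbf p_k^T\mathbf y\le P\le\bar P\quad(k\in\mathcal M). \tag{4.1}$$
The worst-case *Conditional Value-at-Risk* (CVaR) of the buyer's position is
$$W(\mathbf y,P)=P+\max_{k\in\mathcal M}\ \inf_{t\in\mathbb R}\Big\{t+\frac{\mathbf p_k^T(\mathbf x-\mathbf y-t\mathbf 1)_+}{1-\alpha}\Big\}.$$
The following is Theorem 4.1 of Asimit et al. (2017). Its proof is the linearisation of Rockafellar and Uryasev (2000), applied to each model.

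**Theorem 4.1.** *In this setting, minimising $W$ subject to (4.1) is equivalent to the LP that minimises $z$ over $\mathbf y$, $P$, $z$ and $(t_k,\mathbf u_k)_{k\in\mathcal M}$, subject to (4.1) and*
$$P+t_k+\frac{\mathbf p_k^T\mathbf u_k}{1-\alpha}\le z,\qquad \mathbf u_k\ge\mathbf x-\mathbf y-t_k\mathbf 1,\qquad\mathbf u_k\ge\mathbf 0\quad(k\in\mathcal M). \tag{4.2}$$
*That is, the two problems have the same optimal value and the same optimal pairs $(\mathbf y,P)$.*

**Proof.** It suffices to show that, for fixed $(\mathbf y,P,z)$, system (4.2) is solvable exactly when $W(\mathbf y,P)\le z$. Any solution has $\mathbf u_k\ge(\mathbf x-\mathbf y-t_k\mathbf 1)_+$, which gives $W\le z$. Conversely, each infimum in $W$ is attained, since the expression in braces is continuous and tends to infinity as $|t|\to\infty$. If $W\le z$, a minimiser $t_k$ and $\mathbf u_k=(\mathbf x-\mathbf y-t_k\mathbf 1)_+$ satisfy (4.2). $\square$

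## 5. Pareto robust optimisation

Let $\mathcal X=\{\mathbf x\in\mathbb R^n:\mathbf A_k\mathbf x\le\mathbf b_k,\ k\in\mathcal M\}$ and $f_k(\mathbf x)=\mathbf c_k^T\mathbf x+d_k$. A point of $\mathcal X$ is *robust optimal* if it minimises $\max_kf_k$ over $\mathcal X$. It is *Pareto optimal* if no point of $\mathcal X$ dominates it, that is, lowers some $f_k$ and raises none.

The following is Theorem 5.1 of Asimit et al. (2017), who credit Iancu and Trichakis (2014) for the approach. The proof is the classical efficiency test of multi-objective programming (see Ecker & Kouada, 1975; Wendell & Lee, 1977).

**Theorem 5.1.** *Let $\mathbf x^*$ be robust optimal and consider*
$$\min_{\mathbf y}\ \sum_{k\in\mathcal M}\mathbf c_k^T\mathbf y\quad\text{s.t.}\quad\mathbf x^*+\mathbf y\in\mathcal X,\quad\mathbf c_k^T\mathbf y\le0\quad(k\in\mathcal M). \tag{5.1}$$
*If $\mathbf y^*$ solves (5.1), then $\mathbf x^*+\mathbf y^*$ is both robust and Pareto optimal. If the optimal value of (5.1) is zero, then $\mathbf x^*$ itself has both properties.*

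**Proof.** Every point of $D=\{\mathbf x\in\mathcal X:f_k(\mathbf x)\le f_k(\mathbf x^*)\text{ for all }k\}$ is robust optimal, and $\mathbf x^*+\mathbf y^*$ minimises $\sum_kf_k$ over $D$. A point dominating it would lie in $D$ and have a smaller sum, which is impossible. If the optimal value is zero, take $\mathbf y^*=\mathbf 0$. $\square$

## 6. Numerical analysis

The contracts of Section 3 can be computed by hand in a simple case. Let $X$ be uniform on $[0,12]$ under $\mathcal P_1$ and on $[0,24]$ under $\mathcal P_2$. Take expected value premiums with $\theta=1/3$, $\omega_0=0$ and $\bar P=10$, and let $\alpha=3/4$. Then $a_1=9$ and $a_2=18$. The loss is stochastically larger under $\mathcal P_2$, so this model determines $\pi$.

For a single uniform model on $[0,c]$, the layer from $d$ to $3c/4$ has objective value $d+\frac43\int_d^{3c/4}(1-x/c)\,dx$. The minimum is at $d=c/4$, with premium $c/3$ and value $7c/12$. Thus Problem (2.2) is solved by the layer $[6,18]$ with premium $8$, and the single-model benchmarks are $\rho_1^*=7$ and $\rho_2^*=14$.

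For Problem (2.3), put $s=t+7\ge0$. When $s\le9$, the contract $S_t$ covers the layers $[s,9]$ and $[16,18]$, and $t+\pi(S_t)$ has derivative $(s-6)/18$. The derivative is $(s+1)/18$ for $9<s<11$ and $1$ for $s>11$. The minimum is therefore at $s=6$. The resulting contract covers the two layers $[6,9]$ and $[16,18]$, with premium $127/36$ and worst-case regret $91/36$.

## 7. Conclusions

The worst-case VaR theorem of Asimit et al. (2017) follows from the inequality defining a comonotone contract and the fact that VaR commutes with truncation. No restriction on the loss distribution is needed beyond non-negativity, and the premium principle need only be monotone. Applied to each model separately, the same step reduces the comonotone worst-case regret problem to an explicit one-parameter family of contracts. In both problems, an optimal contract exists exactly when the scalar problem has a minimiser.

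## References

- Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review*, 53, 941–973.
- Asimit, A. V., Bignozzi, V., Cheung, K. C., Hu, J., & Kim, E.-S. (2017). Robust and Pareto optimality of insurance contracts. *European Journal of Operational Research*, 262(2), 720–732.
- Asimit, A. V., Hu, J., & Xie, Y. (2019). Optimal robust insurance with a finite uncertainty set. *Insurance: Mathematics and Economics*, 87, 67–81.
- Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics*, 61, 70–75.
- Bernard, C., Blier-Wong, C., & Lauzier, J.-G. (2026). Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452.
- Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries*, I, 597–610.
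- Cai, J., Lemieux, C., & Liu, F. (2016). Optimal reinsurance from the perspectives of both an insurer and a reinsurer. *ASTIN Bulletin*, 46(3), 815–849.
- Cheung, K. C. (2010). Optimal reinsurance revisited: A geometric approach. *ASTIN Bulletin*, 40(1).
- Chi, Y., & Tan, K. S. (2011). Optimal reinsurance under VaR and CVaR risk measures: A simplified approach. *ASTIN Bulletin*, 41(2), 487–509.
- Chi, Y., & Tan, K. S. (2013). Optimal reinsurance with general premium principles. *Insurance: Mathematics and Economics*, 52(2), 180–189.
- Cong, J., & Tan, K. S. (2016). Optimal VaR-based risk management with reinsurance. *Annals of Operations Research*, 237, 177–202.
- Dhaene, J., Denuit, M., Goovaerts, M. J., Kaas, R., & Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: Theory. *Insurance: Mathematics and Economics*, 31(1), 3–33.
- Ecker, J. G., & Kouada, I. A. (1975). Finding efficient points for linear multiple objective programs. *Mathematical Programming*, 8, 375–377.
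- Iancu, D. A., & Trichakis, N. (2014). Pareto efficiency in robust optimization. *Management Science*, 60(1), 130–147.
- Jiang, W., Zhang, Q., & Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.
- Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–41.
- Wendell, R. E., & Lee, D. N. (1977). Efficiency in multiple objective optimization problems. *Mathematical Programming*, 12, 406–414.
- Zhuang, S. C., Weng, C., Tan, K. S., & Assa, H. (2016). Marginal indemnification function formulation for optimal reinsurance. *Insurance: Mathematics and Economics*, 67, 65–76.
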